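\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{remarks}{Remark}
\newtheorem{example}{Example}

\newcommand{\HH}{{\bf H}}
\newcommand{\HT}{\widetilde{\bf H}}
\newcommand{\one}{{\bf 1}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\fp}{\operatorname{f.p.}}

\title{A chord method for counting unstable eigenvalues in the Rubinstein--Sternberg model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number $n_+$ of unstable eigenvalues of a stationary solution, with $n$ monotone pieces, of the one dimensional Rubinstein--Sternberg equation with nonlinearity $f$. Anastasio, Barreiro and Bronski expressed $n_+$ through the index of a Sturm--Liouville operator, assumed invertible, and the sign of a matrix element of its inverse. We evaluate $n_+$ for large classes of nonlinearities, with no assumption of invertibility or small amplitude. If $f$ is $C^3$ and $f'$ is positive somewhere, then $n_+=n-1$ for all nonconstant solutions on all intervals if and only if $f'>0$ and $(f'')^2+3f'f'''\le0$. If $f$ is odd and concave for $u>0$, then $n_+$ is $n-1$ or $n$, and it is $n-1$ whenever the solution takes the value $-m$, where $m$ is its mean. For the Flory--Huggins nonlinearity we find all nonconstant stationary solutions and their indices, on every interval, when $|m|$ is at most half the value at which the bifurcation becomes subcritical.
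\end{abstract}

\noindent
\textbf{Keywords:} Morse index, Nonlocal reaction-diffusion equations, Rank one perturbations

\section*{Introduction}

This paper concerns the eigenvalue problem
\begin{equation}
\HT v=\HH v-\frac1{2L}\int_{-L}^{L}f'(u)v\,dx=\lambda v,\qquad \HH=\partial_{xx}+f'(u),\qquad v_x(\pm L)=0,
\label{eqn:eig}
\end{equation}
where $u$ is a nonconstant stationary solution of the Rubinstein--Sternberg model \cite{RS}
\[
u_t=u_{xx}+f(u)-\frac1{2L}\int_{-L}^Lf(u)\,dx,\qquad u_x(\pm L)=0 .
\]
We write $n$ for the number of laps (maximal intervals of monotonicity) of $u$, $[a,b]$ for its range and $m$ for its mean. The quantity of interest is the number $n_+(\HT)$ of positive eigenvalues. The following is known about these solutions.
\begin{itemize}
\item Freitas \cite{F95} proved that $n-1\le n_+(\HT)\le n+1$. That non-monotone solutions are not local minimizers of the energy goes back to Carr, Gurtin and Slemrod \cite{CGS}.
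\item Anastasio, Barreiro and Bronski \cite[Theorem 1]{ABB} proved that if $\HH$ is invertible and has $k$ positive eigenvalues, then $n_+(\HT)=k$ when $\langle\one,\HH^{-1}\one\rangle<0$, and $n_+(\HT)=k-1$ when $\langle\one,\HH^{-1}\one\rangle>0$.
\item For $f(u)=u-u^3$ the solutions are elliptic functions. They were counted by Zheng \cite{Z} for $m=0$ and by Grinfeld and Novick-Cohen \cite{GNC} in general. The stability of the front with $m=0$ is computed in \cite{ABB}.
\item Laugesen and Pugh \cite{LP1} studied thin film equations with the same steady states and the same energy. They proved instability when $f'$ is convex and nonconstant, and they investigated power laws in detail.
\end{itemize}
The theorem of \cite{ABB} applies to any $f$, but it does not supply the value of $k$ or the sign of $\langle\one,\HH^{-1}\one\rangle$. Our purpose is to determine the index from $f$ itself.

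We first reduce \eqref{eqn:eig}, with no invertibility assumption, to a $2\times2$ matrix whose off-diagonal entry is always negative. Because of this sign, the matrix can be shown to be positive by checking that an explicit function lies above its chord. This is done in \S\ref{sec:basic}. The main results follow from it.
\begin{itemize}
\item If $f'>0$ and $(f')^{4/3}$ is concave on $[a,b]$, then $n_+(\HT)=n-1$. Among $C^3$ nonlinearities admitting nonconstant solutions, this condition characterizes those for which no monotone solution is unstable (Theorem~\ref{thm:43}, \S\ref{sec:incr}).
\item If $f$ is convex and then concave, then $n_+(\HT)\le n$, and two inequalities involving only $f,a,b,m$ imply $n_+(\HT)=n-1$. If $f$ is also odd, they hold whenever $|m|\le\min(-a,b)$, and the constant in this bound is optimal for the class (Theorem~\ref{thm:well}, \S\ref{sec:well}).
\item For a class of symmetric double wells that includes the Flory--Huggins potential, these two results give every nonconstant stationary solution and its index, for all $L$ and an explicit range of means (Theorem~\ref{thm:count}, \S\ref{sec:FH}).
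\end{itemize}

\section{Basic Calculations}\label{sec:basic}

Throughout, $J$ is an open interval, $f\in C^1(J)$, $F'=f$, and solutions take values in $J$. A stationary solution satisfies $u_{xx}+f(u)=\kappa$ for a constant $\kappa$. If it is nonconstant, its critical points $-L=x_0<\dots<x_n=L$ are nondegenerate, and adjacent laps are reflections of each other. Moreover $u_x^2=P(u)$, where
\begin{equation}
P(y)=2E+2\kappa y-2F(y)=(y-a)(b-y)\,g(y)
\label{eqn:P}
\end{equation}
and $g$ is positive and $C^1$ on $[a,b]$. The function $P$ is determined by $P''=-2f'$ and $P(a)=P(b)=0$. The Hermite--Genocchi formula for a second divided difference gives
\begin{equation}
g(y)=2\iint_{t_1,t_2\ge0,\ t_1+t_2\le1}f'\big((1-t_1-t_2)a+t_1y+t_2b\big)\,dt_1dt_2 .
\label{eqn:HG}
\end{equation}
Conversely, call $[a,b]\subset J$ \emph{admissible} if \eqref{eqn:HG} is positive on $[a,b]$. Such an interval is the range of a solution with any prescribed number $n$ of laps. Each lap has length $T=\int_a^bP^{-1/2}dy$, so that $2L=nT$, and the mean is $m=T^{-1}\int_a^byP^{-1/2}dy$.

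The range of $\HT$ consists of functions of mean zero. Its restriction to such functions is self-adjoint, with quadratic form $-\EE$, where
\[
\EE(v)=\int_{-L}^L\big(v_x^2-f'(u)v^2\big)\,dx\qquad\text{on}\qquad X=\Big\{v\in H^1(-L,L):\int_{-L}^Lv\,dx=0\Big\}.
\]
Hence $n_+(\HT)$ is the negative index of $\EE$ on $X$, and the eigenvalue $0$ has algebraic multiplicity one more than the nullity of $\EE$. We call $u$ \emph{nondegenerate} if this eigenvalue is algebraically simple.

For $\phi\in C^1[a,b]$ we have $\int_{a+\epsilon}^{b-\epsilon}\phi P^{-3/2}dy=C\epsilon^{-1/2}+C'+o(1)$. The constant $C'$ is Hadamard's finite part, written $\fp\int_a^b$.

\begin{df}
The reduced form of $u$ is the bilinear form on affine functions of $y$ given by
\[
Q(\ell,\tilde\ell)=-\fp\int_a^b\frac{\ell(y)\tilde\ell(y)}{P(y)^{3/2}}\,dy .
\]
We write $n_-(Q)$ for its negative index, and $Q>0$ if it is positive definite.
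\end{df}

Let $\phi^\flat$ denote the \emph{chord} of $\phi$, the affine function that agrees with $\phi$ at $a$ and $b$. Put $\ell_1=y-a$ and $\ell_2=b-y$. The functions $\ell_i(\ell_1\ell_2)^{-3/2}$ have primitives proportional to $(\ell_1/\ell_2)^{\pm1/2}$, so their finite part integrals vanish. We can therefore subtract a chord and obtain a convergent integral:
\begin{equation}
Q(\ell,\ell)=\int_a^b\frac{(\ell^2g^{-3/2})^\flat-\ell^2g^{-3/2}}{(\ell_1\ell_2)^{3/2}}\,dy .
\label{eqn:chord}
\end{equation}
The off-diagonal entry needs no regularization:
\begin{equation}
Q(\ell_1,\ell_2)=-\int_a^b\ell_1\ell_2P^{-3/2}\,dy<0 .
\label{eqn:off}
\end{equation}
The next lemma connects $Q$ with $\HH$. Square brackets denote the value at the right end of a lap minus the value at the left end.

\begin{lem}\label{lem:id}
Suppose that $\HH v=c$ on a lap, with $c$ constant and no boundary conditions imposed. Then $u_xv_x-u_{xx}v=\ell(u)$ for an affine function $\ell$ of slope $c$, and for every affine $\tilde\ell$
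\begin{equation}
Q(\ell,\tilde\ell)=\tilde\ell'\int_{\rm lap}v\,dx-\Big[\frac{\tilde\ell(u)v_x}{u_{xx}}\Big].
\label{eqn:id}
\end{equation}
In particular $Q(\ell,\ell)=c\int_{\rm lap}v\,dx+[vv_x]$.
\end{lem}

\begin{proof}
Since $\HH u_x=0$, the derivative of $u_xv_x-u_{xx}v$ is $cu_x$. This gives $\ell$, and then
\[
\Big(\frac{\tilde\ell(u)v}{u_x}\Big)_x=\tilde\ell'v+\frac{\ell(u)\tilde\ell(u)}{u_x^2}.
\]
Integrate over the part of the lap where $a+\epsilon<u<b-\epsilon$. Near an endpoint $x_j$, with $\xi=x-x_j$, we have $u_x=u_{xx}(x_j)\xi+O(\xi^3)$. Hence
\[
\frac{\tilde\ell(u)v}{u_x}=\frac{C_1}{\xi}+\frac{\tilde\ell(u)v_x}{u_{xx}}(x_j)+O(\xi),
\]
and $|\xi|^{-1}=C_2\epsilon^{-1/2}+O(\epsilon^{1/2})$ at the cutoff. Taking finite parts gives \eqref{eqn:id}. The last statement follows because $\ell(u)=-u_{xx}v$ at the endpoints.
\end{proof}

\begin{thm}\label{thm:index}
Every nonconstant stationary solution with $n$ laps satisfies
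\[
n_+(\HT)=n-1+n_-(Q).
\]
The eigenvalue $0$ of $\HT$ has algebraic multiplicity $1+\dim\ker Q\le2$.
\end{thm}

\begin{proof}
Let $Y\subset X$ consist of the functions vanishing at $x_0,\dots,x_n$. On each lap $|u_x|$ is a positive Dirichlet eigenfunction of $\HH$ with eigenvalue $0$, so $\EE\ge0$ on $Y$. The $\EE$-orthogonal complement $Y^\perp$ consists of those $v\in X$ with $\HH v=c$ on every lap, for a single constant $c$.

For $v\in Y^\perp$ the function $\ell$ of Lemma~\ref{lem:id} is the same on all laps, because its slope is $c$ and $\ell(u(x_j))=-u_{xx}(x_j)v(x_j)$. Every affine $\ell$ arises in this way: solve an initial value problem on the first lap, extend by reflection, and correct the mean by adding a multiple of $u_x$ on one lap. The kernel of $v\mapsto\ell$ is $Z=Y\cap Y^\perp$. It consists of the mean zero functions that are multiples of $u_x$ on each lap, so $\dim Z=n-1$. A lap contributes $[vv_x]-c\int_{\rm lap}v\,dx$ to $\EE(v)$. Since $v$ has mean zero, Lemma~\ref{lem:id} gives
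\begin{equation}
\EE(v)=nQ(\ell,\ell),\qquad v\in Y^\perp .
\label{eqn:EQ}
\end{equation}

Let $N\subset Y^\perp$ be the kernel of $\EE$ on $X$. An element of $N\cap Y$ has $c=0$ and zero Cauchy data at $-L$, so $N\cap Y=0$. The form $\EE$ is represented on $X$ by the identity plus a compact operator, and therefore $Y^{\perp\perp}=Y\oplus N$. The kernel of $\EE|_{Y^\perp}$ is thus $Z\oplus N$. Comparing with \eqref{eqn:EQ} we find $\dim N=\dim\ker Q$, which is at most one by \eqref{eqn:off}.

Now pass to $X/N$, and choose closed complements $Y_1$ and $Y_2$ of $Z$ in $Y$ and in $Y^\perp/N$. The form is coercive on $Y_1$. By \eqref{eqn:EQ} it is nondegenerate on $Y_2$, with negative index $n_-(Q)$. The orthogonal complement of $Y_1\oplus Y_2$ is a nondegenerate space in which $Z$ is its own orthogonal complement, so it has signature $(n-1,n-1)$. Adding the three indices gives the formula.
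\end{proof}

\begin{remarks}
Both ingredients of \cite[Theorem 1]{ABB} can be read from $Q$. Repeat the proof without the mean constraint, so that $c=0$ and $\dim Z=n$. It shows that $k=n$ if $Q(1,1)\ge0$, that $k=n+1$ otherwise, and that $\HH$ is singular exactly when $Q(1,1)=0$. If $\HH$ is invertible, then $v=\HH^{-1}\one$ is obtained by reflection from the Neumann solution on one lap. Equation \eqref{eqn:id} gives $Q(\ell,1)=0$ and $\int_{\rm lap}v\,dx=Q(\ell,\ell)$. Hence, in the basis $\{1,y\}$,
\[
\langle\one,\HH^{-1}\one\rangle=\frac{n\det Q}{Q(1,1)} .
\]
So whenever we prove $Q>0$ below, we prove that $\HH$ is invertible, that $k=n$, and that $\langle\one,\HH^{-1}\one\rangle>0$.
\end{remarks}

There is a second interpretation of $Q$. Place an increasing lap on $[0,T]$, vary $(E,\kappa)$, and let $v=\delta u$. Differentiating $u_x^2=P(u)$ and the boundary conditions gives $\ell=\delta E+y\,\delta\kappa$, $v_x(0)=0$ and $v_x(T)=-u_{xx}(T)\delta T$. Then \eqref{eqn:id} reads
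\begin{equation}
\delta\int_0^T\tilde\ell(u)\,dx=Q(\delta E+y\,\delta\kappa,\tilde\ell).
\label{eqn:var}
\end{equation}
Thus $Q$ is the Jacobian of length and mass, or the Hessian of the action. Index formulas involving such matrices are familiar for periodic waves under nondegeneracy assumptions \cite{BJK,BMR}; see also \cite[Corollary 1]{ABB}. The linear algebra of restricted forms used above is classical \cite{He,Ma}. What we gain from \eqref{eqn:chord} and \eqref{eqn:off} is a way to find the signature. Note that \eqref{eqn:chord} defines a form $Q_g$ for every positive $g\in C^1[a,b]$.

\begin{lem}\label{lem:comp}
Let $g,g_0\in C^1[a,b]$ be positive.
\begin{enumerate}
\item If $g\ge g_0$, $g\not\equiv g_0$, and $g=g_0$ at $a$ and $b$, then $Q_g-Q_{g_0}>0$.
\item If $g^{3/2}$ is affine, then $Q_g\ge0$. Otherwise $g^{3/2}\ge(g^{3/2})^\flat$ implies $Q_g>0$, and $g^{3/2}\le(g^{3/2})^\flat$ implies $n_-(Q_g)\ge1$.
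\item If $g$ attains its minimum at an endpoint, then $Q_g$ has a positive eigenvalue.
\end{enumerate}
\end{lem}

\begin{proof}
In the first case the chords in \eqref{eqn:chord} coincide, and the difference of the forms is $\int_a^b\ell^2(g_0^{-3/2}-g^{-3/2})(\ell_1\ell_2)^{-3/2}dy$.

For the second, put $h=(g^{3/2})^\flat$ and $g_0=h^{2/3}$. The function $\ell^2/h$ is convex for every affine $\ell$, and affine for $\ell=h$. So $Q_{g_0}\ge0$ and $Q_{g_0}(h,h)=0$, and we apply the first part.

For the third, suppose by symmetry that $g\ge g(b)$. Then $(\ell_1^2g^{-3/2})^\flat=(b-a)g(b)^{-3/2}\ell_1>\ell_1^2g^{-3/2}$ on $(a,b)$, so $Q_g(\ell_1,\ell_1)>0$.
\end{proof}

This contains the usual rule for the direction of bifurcation from a constant state.

\begin{lem}\label{lem:small}
Let $f$ be $C^3$ near $y_0$ with $f'(y_0)>0$, and put $D=(f'')^2+3f'f'''$. For all $a<b$ close to $y_0$ the interval $[a,b]$ is admissible. It has $Q>0$ if $D(y_0)<0$, and $n_-(Q)\ge1$ if $D(y_0)>0$.
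\end{lem}

\begin{proof}
As $a,b\to y_0$, formula \eqref{eqn:HG} shows that $g,g',g''$ tend uniformly to $f'(y_0)$, $f''(y_0)/3$, $f'''(y_0)/6$. Now $(g^{3/2})''$ has the sign of $gg''+\frac12(g')^2$, which tends to $D(y_0)/18$. Apply Lemma~\ref{lem:comp}(2).
\end{proof}

Our second chord test uses the mean. Define
\begin{equation}
\Gamma(y)=(y-m)\big(f(y)+f(m)\big)-2\int_m^yf(t)\,dt ,
\label{eqn:Gamma}
\end{equation}
which is twice the error of the trapezoid rule for $f$ between $m$ and $y$.

\begin{lem}\label{lem:Gamma}
Suppose that $f$ is not affine on $[a,b]$. If $\Gamma\ge\Gamma^\flat$ on $[a,b]$, then $Q>0$. If $\Gamma\le\Gamma^\flat$ on $[a,b]$, then $n_-(Q)\ge1$.
\end{lem}

\begin{proof}
We have $\Gamma'=(y-m)f'(y)-f(y)+f(m)$, so $\Gamma(m)=\Gamma'(m)=0$. If $\Gamma$ were affine it would vanish, and $f$ would be affine. Thus $\Gamma\not\equiv\Gamma^\flat$.

Let $\Lambda=P-\frac12(y-m)P'$. By \eqref{eqn:P}, $\Lambda-\Gamma$ is affine. Since $\Lambda P^{-3/2}=\big((y-m)P^{-1/2}\big)'$, integration by parts gives, for every affine $\ell$,
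\[
\fp\int_a^b\ell\Lambda P^{-3/2}dy=-\ell'\int_a^b(y-m)P^{-1/2}dy=0 .
\]
The last equality is the definition of $m$. Therefore
\begin{equation}
Q(\Lambda^\flat,\ell)=\int_a^b(\Gamma-\Gamma^\flat)\,\ell\,P^{-3/2}dy .
\label{eqn:super}
\end{equation}
Now $a<m<b$ and $P'(a)>0>P'(b)$, so $\Lambda$ is positive at both endpoints. Hence $\Lambda^\flat=\alpha\ell_1+\beta\ell_2$ with $\alpha,\beta>0$.

If $\Gamma\le\Gamma^\flat$, then \eqref{eqn:super} gives $Q(\Lambda^\flat,\Lambda^\flat)<0$. If $\Gamma\ge\Gamma^\flat$, take $\ell=\ell_1$ and $\ell=\ell_2$ in \eqref{eqn:super} and use \eqref{eqn:off}. We get
\[
\alpha\,Q(\ell_1,\ell_1)>\beta\,|Q(\ell_1,\ell_2)|,\qquad \beta\,Q(\ell_2,\ell_2)>\alpha\,|Q(\ell_1,\ell_2)| .
\]
So the diagonal entries and the determinant of $Q$ are positive.
\end{proof}

\begin{example}
Let $f(u)=4u^7$ and $[a,b]=[-1,1]$, so that $P=1-y^8$. Then $Q(1,y)=0$, and in terms of the Beta function
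\[
Q(1,1)=-\tfrac14B(\tfrac18,-\tfrac12)<0,\qquad Q(y,y)=-\tfrac14B(\tfrac38,-\tfrac12)<0 .
\]
Hence $n_+(\HT)=n+1$. The upper bound of Freitas is attained, and any improvement of it needs a hypothesis on $f$.
\end{example}

\section{Example: increasing nonlinearities}\label{sec:incr}

In this section we find all $C^3$ nonlinearities for which the index always takes its smallest value. When $f'>0$, the function $D$ of Lemma~\ref{lem:small} has the sign of $\big((f')^{4/3}\big)''$. The natural comparison functions are therefore those for which $(f')^{4/3}$ is affine. We need the following fact about them, which is proved in the Appendix.

\begin{lem}\label{lem:border}
If $f'=h^{3/4}$, where $h$ is affine, nonconstant and positive on $[a,b]$, then $Q>0$.
\end{lem}

\begin{thm}\label{thm:43}
\begin{enumerate}
\item Let $u$ be a stationary solution with $n$ laps and range $[a,b]$. If $f'>0$ and $(f')^{4/3}$ is concave on $[a,b]$, then $n_+(\HT)=n-1$. Unless $f$ is affine on $[a,b]$, we have $Q>0$ and $u$ is nondegenerate.
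\item Let $f\in C^3(J)$ with $f'>0$ somewhere. Then the following are equivalent:
\begin{enumerate}
\item for every $L$, every nonconstant stationary solution has $n_+(\HT)=n-1$;
\item for every $L$, every nonconstant monotone stationary solution has $n_+(\HT)=0$;
\item $f'>0$ and $(f'')^2+3f'f'''\le0$ on $J$.
\end{enumerate}
\end{enumerate}
\end{thm}

The assumption that $f'>0$ somewhere only excludes the case in which, by \eqref{eqn:HG}, there are no nonconstant solutions.

\begin{proof}
Since $(f')^{4/3}$ is concave and positive at $a$, the ratio $f'/\ell_1^{3/4}$ is strictly decreasing. So the centroid of the density $f'$ on $[a,b]$ lies strictly to the left of that of $\ell_1^{3/4}$. In the same way it lies strictly to the right of that of $\ell_2^{3/4}$. By continuity there is $h=\alpha\ell_1+\beta\ell_2$ with $\alpha,\beta>0$ such that
\begin{equation}
\int_a^b(f'-h^{3/4})\,dy=\int_a^by\,(f'-h^{3/4})\,dy=0 .
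\label{eqn:mom}
\end{equation}
Let $P_0,g_0,Q_0$ be the quantities obtained on $[a,b]$ by replacing $f'$ with $h^{3/4}$, and put $R=P-P_0$. Then $R''=2(h^{3/4}-f')$ and $R(a)=R(b)=0$. By \eqref{eqn:mom}, also $R'(a)=R'(b)=0$.

The set where $R''<0$ is the set where the concave function $(f')^{4/3}-h$ is positive. It is therefore an interval, possibly empty. On either side of this interval $R$ is convex with a double zero at $a$ or $b$, so $R\ge0$ there. On the interval itself $R$ is concave with nonnegative end values. Hence $R\ge0$ everywhere.

Thus $g\ge g_0$, with equality at $a$ and $b$. Lemma~\ref{lem:comp}(1) gives $Q\ge Q_0$, and $Q-Q_0>0$ unless $f'=h^{3/4}$. If $h$ is nonconstant, then $Q_0>0$ by Lemma~\ref{lem:border}. If $h$ is constant, then so is $g_0$, and $Q_0\ge0$ by Lemma~\ref{lem:comp}(2). The first part now follows from Theorem~\ref{thm:index}.

In the second part we have just shown that (c) implies (a), and (a) contains (b). Assume (b). By Lemma~\ref{lem:small}, $(f')^{4/3}$ is concave on each component of $\{f'>0\}$. Suppose a component had an endpoint inside $J$. Then $(f')^{4/3}$ and its derivative would both tend to zero there, which is impossible for a positive concave function. So $f'>0$ on $J$, and (c) holds.
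\end{proof}

The closest earlier result of this type is Schaaf's condition $5(f'')^2-3f'f'''>0$ for monotonicity of the period \cite{Sch}. By \eqref{eqn:var} it concerns the single entry $Q(1,1)$, whereas Theorem~\ref{thm:43} controls the whole matrix. For $f=u^q$ on $u>0$, with $q>1$, condition (c) reads $q\le7/4$. Laugesen and Pugh identified this exponent from the direction of bifurcation, and found numerically that stability persists at all amplitudes \cite{LP1,LP2,LP3}. Lemma~\ref{lem:border} is the endpoint case of their observation.

\section{Example: double well nonlinearities}\label{sec:well}

In models of phase separation $f'$ changes sign, and the fronts of greatest interest leave the region where Theorem~\ref{thm:43} applies. We treat them with Lemma~\ref{lem:Gamma}. Call $f$ \emph{convex--concave about $y_*$} if it is convex for $y\le y_*$ and concave for $y\ge y_*$. An odd function that is concave for $y>0$ has this property with $y_*=0$.

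\begin{thm}\label{thm:well}
Let $f\in C^1(J)$ be convex--concave about $y_*$. Let $u$ be a stationary solution with $n$ laps, range $[a,b]$ and mean $m$. Then $n_+(\HT)\in\{n-1,n\}$. If the function \eqref{eqn:Gamma} satisfies
\begin{equation}
\Gamma(a)\le0\qquad\text{and}\qquad\Gamma(b)\le0,
\label{eqn:trap}
\end{equation}
then $n_+(\HT)=n-1$; in that case $Q>0$ and $u$ is nondegenerate, unless $f$ is affine on $[a,b]$. Condition \eqref{eqn:trap} holds in each of the following cases:
\begin{enumerate}
\item $m=y_*$;
\item $f$ is odd, $y_*=0$, and $|m|\le\min(-a,b)$, that is, $u$ takes the value $-m$.
\end{enumerate}
\end{thm}

\begin{proof}
We first show that $g$ attains its minimum at an endpoint. If not, choose $\gamma$ with $\min g<\gamma<\min(g(a),g(b))$. The function $P-\gamma\ell_1\ell_2$ vanishes at $a$ and $b$ and takes the signs $+,-,+$ in between. Its second derivative $2(\gamma-f')$ then takes the signs $-,+,-$ in this order. This is impossible, since $f'$ is first nondecreasing and then nonincreasing. Lemma~\ref{lem:comp}(3) and Theorem~\ref{thm:index} now give $n-1\le n_+(\HT)\le n$.

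If $f$ is affine on $[a,b]$, then $g$ is constant and $Q\ge0$. So assume it is not. We may also assume that $y_*\in[a,b]$, by moving it to the nearer endpoint if necessary. Let $I$ be the closed interval between $m$ and $y_*$. As Stieltjes measures,
\[
d\Gamma'=(y-m)\,df' .
\]
So $\Gamma$ is convex on $I$ and concave on each side of $I$. Since $\Gamma(m)=\Gamma'(m)=0$, we have $\Gamma\ge0$ on $I$. By \eqref{eqn:trap}, $\Gamma^\flat\le0$. Hence $\Gamma\ge\Gamma^\flat$ on $I$, and by concavity also on the two remaining pieces of $[a,b]$. Lemma~\ref{lem:Gamma} gives $Q>0$.

If $m=y_*$, then $\Gamma$ is concave with maximum $0$, so \eqref{eqn:trap} holds. In the second case we may therefore assume $m\ne0$, and by symmetry $m>0$. Concavity on $[m,b]$ gives $\Gamma(b)\le0$. Oddness gives $\Gamma(-m)=0$, while $\Gamma(0)\ge0$ and $\Gamma$ is concave on $[a,0]$. Since $a\le-m$, it follows that $\Gamma(a)\le0$.
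\end{proof}

The case $f=u-u^3$, $m=0$, $n=1$ is the one obtained in \cite{ABB} from the spectrum of a Lam\'e operator. Note that the first case of the theorem needs no symmetry of $f$.

\begin{remarks}
In the second case, the condition cannot be weakened to $|m|\le C\min(-a,b)$ for any $C>1$. Fix $\eta>0$ and take $[a,b]=[-1,3+4\eta]$, with midpoint $c=1+2\eta$ and half-width $r$. Let $f$ be odd with $f'=1-\epsilon\chi(|y|)$, where $\chi$ is smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[1+\eta,\infty)$. At $\epsilon=0$ we have $Q(1,1)=0$ and $m=c$. Write $y=c+r\xi$ and $\xi=\cos\vartheta$. Two integrations by parts, using $3(1-\xi^2)^{-5/2}=\big((2\xi^2-1)(1-\xi^2)^{-1/2}\big)''$, show that $\partial_\epsilon Q(1,1)$ at $\epsilon=0$ is a positive multiple of
\[
\int_0^\pi\chi(|y|)\cos2\vartheta\,d\vartheta=\int_1^{1+\eta}\chi'(y)\,\xi\sqrt{1-\xi^2}\,dy<0 .
\]
So for small $\epsilon>0$ the monotone solution is unstable, while $m/\min(-a,b)$ is close to $1+2\eta$.
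\end{remarks}

\section{Example: the Flory--Huggins model}\label{sec:FH}

At a given small mean, Theorem~\ref{thm:43} covers the solutions of small amplitude and Theorem~\ref{thm:well} covers those of large amplitude. We now show that for an explicit range of means nothing is left in between. This also counts the solutions, by the following lemma.

\begin{lem}\label{lem:arc}
Let $f\in C^2(J)$ tend to $+\infty$ at the left end of $J$ and to $-\infty$ at the right end. Suppose that $f'(m)>0$, and that $Q>0$ for every admissible interval with mean $m$. Then $T$ maps the set of these intervals bijectively onto $(\pi/\sqrt{f'(m)},\infty)$.
\end{lem}

\begin{proof}
The admissible pairs $(a,b)$ form an open set. A variation $\ell=\delta E+y\,\delta\kappa$ moves the endpoints by $\delta a=-2\ell(a)/P'(a)$ and $\delta b=-2\ell(b)/P'(b)$. By \eqref{eqn:var}, the differential of $\int_0^T(u-m)\,dx$ is $Q(\ell,y-m)$. Now $y-m$ is a positive combination of $\ell_1$ and $-\ell_2$. So $Q>0$ and \eqref{eqn:off} give
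\[
Q(\ell_1,y-m)>0>Q(\ell_2,y-m).
\]
The intervals with mean $m$ therefore form a $C^1$ curve, whose tangent $\ell$ can be taken positive on $[a,b]$. In this direction $a$ decreases, $b$ increases, and
\[
\delta T=Q(\ell,1)=Q(\ell,\ell)/\ell(m)>0 .
\]

Consider an end of a component along which $T$ stays bounded. The intervals are nested, so they converge to some $[a_0,b_0]$. This limit is a compact subset of $J$, because $a<m<b$ and $f(a)<\kappa<f(b)$. Suppose that $a_0<b_0$. A zero of the limiting $g$ would be a multiple zero of the limiting $P$, and Fatou's lemma would give $T\to\infty$. So the limit is admissible and the curve continues through it, a contradiction. Hence $a_0=b_0=m$.

Every component thus starts at the point $(m,m)$, where $T\to\pi/\sqrt{f'(m)}$, and has $T\to\infty$ at its other end. It remains to see that there is exactly one component. For $[a,b]=[c-r,c+r]$ the mean is
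\[
c+r\,\frac{\int_0^\pi\cos\vartheta\;g(c+r\cos\vartheta)^{-1/2}d\vartheta}{\int_0^\pi g(c+r\cos\vartheta)^{-1/2}d\vartheta}.
\]
By \eqref{eqn:HG} this is a $C^1$ function of $(c,r)$ near $(m,0)$, and its $c$-derivative there is $1$. The implicit function theorem completes the proof.
\end{proof}

\begin{thm}\label{thm:count}
Let $J$ be symmetric about $0$, and let $f\in C^2(J)$ be odd. Assume that $f'$ is strictly decreasing for $y>0$, and that $f\to-\infty$ at the right end of $J$. Let $m_c\in J$, $m_c>0$, be such that $f'>0$ and $(f')^{4/3}$ is concave on $[-m_c,m_c]$. Suppose that either
\begin{enumerate}
\item $|m|\le m_c/3$, or
\item $|m|\le m_c/2$ and $f''(y)/y$ is nonincreasing for $y>0$.
\end{enumerate}
Then for every $L$ and $n\ge1$ there are exactly two stationary solutions with mean $m$ and $n$ laps if $n\pi<2L\sqrt{f'(m)}$, and none otherwise. They are nondegenerate and have $n_+(\HT)=n-1$.
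\end{thm}

\begin{proof}
An admissible interval with $T=2L/n$ gives two solutions, according to the direction of the first lap. By Lemma~\ref{lem:arc} and Theorem~\ref{thm:index}, it is enough to prove $Q>0$ for every admissible $[a,b]=[c-r,c+r]$ with mean $m$. Theorem~\ref{thm:well} does this for $m=0$. So let $m\neq0$, and replace $u$ by $-u$ if necessary to get $c\ge0$.

The function $P(c+t)-P(c-t)$ vanishes at $t=0$ and $t=r$. Its second derivative $2f'(c-t)-2f'(c+t)$ is nonnegative in between. Hence $P(c+t)\le P(c-t)$ for $0\le t\le r$, which implies $m\ge c$. In particular $m>0$ and
\begin{equation}
-b\le a\le2m-b .
\label{eqn:mid}
\end{equation}

Consider the first case. If $b\le3m$, then $[a,b]\subset[-m_c,m_c]$ and Theorem~\ref{thm:43} applies. If $b>3m$, then $a<-m$ by \eqref{eqn:mid}, and Theorem~\ref{thm:well} applies.

In the second case Theorem~\ref{thm:43} applies if $b\le2m$. So let $b>2m$, which forces $a<0$. Put $\gamma=-f''(m)/m\ge0$ and $\Gamma_0=\gamma y^3(2m-y)/12$. Since $f''(y)/y$ is nonincreasing,
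\[
\Gamma''=(y-m)f''(y)\le-\gamma y(y-m)=\Gamma_0''\qquad\text{on }[0,2m].
\]
The function $\Gamma_0$ is nonnegative on $[0,2m]$ and vanishes at both ends. It follows that $\Gamma\ge h$ on $[0,2m]$, where $h$ is the affine function agreeing with $\Gamma$ at $0$ and $2m$. In particular $(\Gamma-h)'(0)\ge0\ge(\Gamma-h)'(2m)$. Since $\Gamma$ is concave on $[a,0]$ and on $[2m,b]$, we get $\Gamma\le h$ at $a$ and $b$. Thus $\Gamma^\flat\le h\le\Gamma$ on $[0,2m]$, and by concavity $\Gamma^\flat\le\Gamma$ on the two remaining pieces. Lemma~\ref{lem:Gamma} gives $Q>0$.
\end{proof}

The logarithmic, or Flory--Huggins, potential corresponds to
\[
f(u)=\theta u-\tfrac12\log\frac{1+u}{1-u},\qquad J=(-1,1),\qquad\theta>1 .
\]
Here $f''(y)/y=-2(1-y^2)^{-2}$ is decreasing for $y>0$, and
\[
(1-y^2)^4\big((f'')^2+3f'f'''\big)=2\big(9\theta y^4+(11-6\theta)y^2-3(\theta-1)\big).
\]
Let $m_c(\theta)$ be the unique positive root of the right-hand side. It satisfies $\theta(1-m_c^2)=1+2m_c^2/(3+9m_c^2)$, so $m_c<1$ and $f'>0$ on $[-m_c,m_c]$. The second case of Theorem~\ref{thm:count} therefore applies. In the other direction we can apply Lemma~\ref{lem:small} to the small solutions of mean $m$ constructed at the end of the proof of Lemma~\ref{lem:arc}. We have proved the following.

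\begin{corr}
Consider the Flory--Huggins model with any $\theta>1$. If $|m|\le m_c(\theta)/2$, then for every $L$ the stationary solutions with mean $m$ are the constant, and two solutions with $n$ laps for each $n\ge1$ satisfying
\[
\Big(\frac{n\pi}{2L}\Big)^2<\theta-\frac1{1-m^2}.
\]
The latter are nondegenerate and have exactly $n-1$ unstable eigenvalues. If $m_c(\theta)<|m|<\sqrt{1-1/\theta}$, then for some $L$ there is an unstable nonconstant monotone solution with mean $m$.
\end{corr}

For the cubic, the count of Grinfeld and Novick-Cohen \cite{GNC} covers all means. It rests on Picard--Fuchs equations for elliptic integrals, which are not available for the logarithmic potential or for a general $f$.

\section{Discussion}

The theorem of \cite{ABB} reduces the stability of a stationary solution to an index and a sign. We have evaluated both under explicit conditions on $f$, on the range of the solution and on its mean. Invertibility of $\HH$ is then a conclusion, except where $f$ is affine on the range. Theorem~\ref{thm:43} shows that if no monotone solution of small amplitude is unstable, then no monotone solution of any amplitude is. Theorem~\ref{thm:well} treats fronts that join the two phases, with no assumption that the interface is thin.

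The results for double wells are not a classification for all means. For the Flory--Huggins model we have not decided whether every monotone solution is stable when $m_c/2<|m|\le m_c$, and we have not counted the solutions when $|m|>m_c/2$. In that range Theorem~\ref{thm:well} still limits the index to two values, and it determines the index of every solution that takes the value $-m$.

\section*{Appendix}
\subsection*{Derivation of Lemma \ref{lem:border}}

The signature of $Q$ is unchanged by affine changes of $y$ and by positive multiples of $f$. Taking a multiple of $h$ as the new variable, we reduce to the case $q=7/4$ of the family
\[
P(y)=y-e-y^s,\qquad s=q+1,\qquad \tfrac32<q\le\tfrac74,\qquad 0<e<e_*=\max_{y>0}\,(y-y^s).
\]
Here $0<a<b$ are the zeros of $P$, and $f'$ is a positive multiple of $y^{q-1}$. Let $\sigma(q,e)$ be the smaller eigenvalue of the matrix of $Q$ in the basis $\{1,y\}$. The larger eigenvalue is positive by Lemma~\ref{lem:comp}(3), since $g$ is increasing. We shall show that
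\begin{equation}
\sigma(q,e)=0\quad\Longrightarrow\quad\partial_e\sigma(q,e)<0 .
\label{eqn:cross}
\end{equation}

Formula \eqref{eqn:HG} continues to the upper half-plane, where it shows that $g\ne0$ and $0<\arg g<(q-1)\pi$. So for $\beta\in\{\frac32,\frac52\}$ the function $P^{-\beta}$ continues analytically from $(a,b)$ to the upper half-plane. Its boundary values on $(0,a)$ and $(b,\infty)$ are purely imaginary. For $\phi$ analytic in the slit plane and real on $(0,\infty)$, define
\[
I_\beta(\phi)=\operatorname{Re}\int_{\mathcal C}\phi P^{-\beta}dz ,
\]
where $\mathcal C$ is an arc in the upper half-plane from a point of $(0,a)$ to a point of $(b,\infty)$. The choice of arc does not matter. Pushing it onto the real axis, with small semicircles at $a$ and $b$, shows that $Q(\ell,\tilde\ell)=-I_{3/2}(\ell\tilde\ell)$. In particular $Q$ is smooth in $(q,e)$. Differentiation and integration by parts along $\mathcal C$ give
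\begin{equation}
\partial_eQ(\ell,\ell)=-\tfrac32I_{5/2}(\ell^2),\qquad I_{5/2}(\phi P')=\tfrac23I_{3/2}(\phi').
\label{eqn:rules}
\end{equation}

Now let $\phi$ be a real polynomial of degree at most three. Then $\phi P^{-5/2}=O(|z|^{-2})$ at infinity, so its integral along the whole real axis, with the detour $\mathcal C$, is zero. At $z=-t<0$ we have $\arg P=\pi+\omega(t)$, where
\[
\omega(t)=\arg g(-t)=\arg\big(e+t+t^s\exp(i\pi(q-1))\big).
\]
Taking real parts, we obtain
\[
I_{5/2}(\phi)=\int_0^\infty\phi(-t)\,|P(-t)|^{-5/2}\sin\big(\tfrac52\omega(t)\big)\,dt .
\]
The ratio $t^s/(e+t)$ increases strictly from $0$ to $\infty$. Hence $\frac52\omega$ increases strictly from $0$ to $\frac52(q-1)\pi$, which lies between $\pi$ and $2\pi$. The sine therefore changes sign exactly once, from positive to negative, at some $t_1>0$. It follows that
\begin{equation}
I_{5/2}\big((y+t_1)\ell^2\big)>0\qquad\text{for every affine }\ell\ne0 .
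\label{eqn:pos}
\end{equation}

Suppose that $\sigma=0$, and let $\ell$ span the kernel of $Q$. Since $sP-yP'=qy-se$, the second identity in \eqref{eqn:rules} gives
\[
I_{5/2}\big((qy-se)\ell^2\big)=I_{3/2}\big(s\ell^2-\tfrac23(y\ell^2)'\big)=-Q\big(\ell,(s-\tfrac23)\ell-\tfrac43y\ell'\big)=0 .
\]
Subtracting this from $q$ times \eqref{eqn:pos}, we find $(qt_1+se)I_{5/2}(\ell^2)>0$. By the first identity in \eqref{eqn:rules}, $\partial_eQ(\ell,\ell)<0$. As $\sigma$ is a simple eigenvalue, this proves \eqref{eqn:cross}.

Finally, for this family $(f'')^2+3f'f'''$ has the sign of $(q-1)(4q-7)$. If $q<7/4$, Lemma~\ref{lem:small} gives $\sigma>0$ for $e$ close to $e_*$. The largest zero of $\sigma(q,\cdot)$, if there were one, would contradict \eqref{eqn:cross}. So $\sigma>0$ on all of $(0,e_*)$. Letting $q\to7/4$ we get $\sigma(7/4,\cdot)\ge0$. By \eqref{eqn:cross} this function would change sign at any zero, so it has none. Hence $Q>0$ for $q=7/4$. \hfill$\qedsymbol$

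\end{document}
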